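\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\allowdisplaybreaks

\title{\bf Consistent and Nearly Efficient Division of Chores:\\ A Square-Root Threshold for Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For indivisible goods with additive utilities, maximum Nash welfare is fair, efficient, and consistent: the outcome is unchanged when some agents leave with their bundles.
We show that no rule for chores with additive costs has all three properties, even if fairness means only a constant approximation of envy-freeness up to a constant number of chores.
When costs lie in $[1,L]$, and both envy-freeness and weak Pareto optimality are required up to a number of chores that may depend on $L$, the best envy factor of a consistent rule is exactly $\sqrt{L}$.
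It is attained by balancing the sums of the square roots of the costs.
Moreover, a set of possible costs admits a consistent rule that is Pareto optimal and envy-free up to one chore if and only if it has at most two positive elements.
\end{abstract}

\section{Introduction} \label{sec:intro}

Many division problems concern burdens, such as night shifts, teaching duties, or household tasks.
When these \emph{chores} are indivisible, one would like a rule that is efficient and that comes close to \emph{envy-freeness} (nobody prefers another agent's bundle) and \emph{proportionality} (nobody bears more than her share of the total cost).

For goods with additive utilities, there is a canonical such rule.
\citet{CaragiannisKuMo19} proved that \emph{maximum Nash welfare (MNW)}, which maximizes the product of the utilities, is \emph{Pareto optimal (PO)} and \emph{envy-free up to one item (EF1)}.
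\citet{YuenSu23} showed that no other \emph{welfarist} rule, i.e., rule optimizing a function of the utilities, guarantees EF1.
Recently, \citet{CelineSuTe26} showed that MNW stays unique when EF1 is weakened to envy-freeness or proportionality up to $k$ items (EF$k$ or PROP$k$).\footnote{Both characterizations assume that the function is continuous and strictly increasing on positive utilities, and concern profiles in which all agents can receive positive utility.}

What should take the place of MNW for chores?
An EF1 and PO allocation of chores always exists \citep{Mahara26}, but no welfarist rule guarantees any nontrivial approximation of EF$k$ or PROP$k$ \citep{EckartPsVe24}.\footnote{\citet{EckartPsVe24} also obtained EF1 and PO for two agents by minimizing $p$-means of \emph{normalized} costs. The normalization depends on the chores present, so such rules need not be consistent in the sense below.}
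A counterpart of MNW would therefore have to look beyond the agents' total costs, for instance at the number of chores in each bundle or at their individual costs.
To capture all such possibilities, we drop the objective function and keep only a classical property of MNW, \emph{consistency} \citep{BalinskiYo82,Lensberg87,Thomson12}: if some agents leave with their bundles, the rule divides the remaining items among the remaining agents as before.
With suitable tie-breaking, this holds for every rule that optimizes a sum of scores in which each agent's score depends only on her own bundle and her values for its items.
It also holds for sequential procedures such as round-robin, which is EF1 but not efficient.

In this note, we determine how fair a consistent and nearly efficient rule for chores can be.
Suppose that costs are additive and lie in $[1,L]$.
We prove that no consistent rule is both weakly PO up to $k$ chores and $\alpha$-approximately EF$k$ with $\alpha<\sqrt L$, however large $k$ is.
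Conversely, $\alpha=\sqrt L$ is attained with $k=\lceil 3L^{3/2}\rceil$ by a rule that we call the \emph{square-root rule}.
For proportionality among $n$ agents, the corresponding threshold is $n\sqrt L/(\sqrt L+n-1)$.
In particular, when costs are unrestricted, a consistent PO rule has no nontrivial guarantee of either kind, so MNW has no consistent counterpart for chores.
We also show that consistency, PO, and EF1 are compatible exactly when at most two positive costs can occur.
None of the impossibility results assumes anonymity, neutrality, or continuity.

The closest earlier impossibility that we know of beyond welfarist rules is due to \citet{BogomolnaiaMoSa19}: for \emph{divisible} chores and at least four agents, no single-valued rule is efficient, envy-free, and continuous.
Our proof draws on a phenomenon that they identified, namely that a market for chores can have several equilibria.
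When a chore becomes better paid, the agents who specialize in it need to do fewer copies, whereas flexible agents switch to it.
We find a group in which these two effects cancel exactly.
The group then receives the same chores in two different profiles but must divide them in two different ways.\footnote{Cancellation through integer combinations of agents is familiar from voting theory \citep{Young75}.}

\section{Preliminaries} \label{sec:prelim}

Agents and chores are named by positive integers.
A \emph{profile} consists of a finite nonempty set $N$ of agents, a finite set $M$ of chores, and an additive \emph{cost function} $c_i:2^M\to\mathbb{R}_{\ge0}$ for each $i\in N$.
We abbreviate $c_i(\{g\})$ to $c_i(g)$.
An \emph{allocation} $A=(A_i)_{i\in N}$ partitions $M$ into possibly empty bundles, one per agent.
It is \emph{PO} if no allocation lowers some agent's cost without raising that of another.

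For a positive integer $k$, let $c_i^{-k}(T)$ be the least cost of $T\subseteq M$ to agent $i$ after at most $k$ chores are removed from $T$.
Given $\alpha,\beta\ge1$, we call $A$
\begin{itemize}
\item \emph{$\alpha$-EF$k$} if $c_i^{-k}(A_i)\le\alpha\, c_i(A_j)$ for all $i,j\in N$;
\item \emph{$\beta$-PROP$k$} if $c_i^{-k}(A_i)\le\beta\, c_i(M)/|N|$ for all $i\in N$;
\item \emph{weakly PO up to $k$ chores (WPO$k$)} if no allocation $B$ has $c_i(B_i)<c_i^{-k}(A_i)$ for all $i\in N$.
\end{itemize}
We omit $\alpha$ and $\beta$ when they equal $1$.
Clearly, PO implies WPO$k$.
With $n$ agents, $\alpha$-EF$k$ gives $c_i(M)\ge(1+\frac{n-1}{\alpha})\,c_i^{-k}(A_i)$, and therefore implies $\beta_n(\alpha)$-PROP$k$, where
\[
\beta_n(\alpha)=\frac{n\alpha}{\alpha+n-1}.
\]
For $n\ge2$, this factor takes every value in $[1,n)$ as $\alpha$ ranges over $[1,\infty)$.
Every allocation is $n$-PROP$k$.

For a nonempty set $V\subseteq[0,\infty)$, a \emph{rule on $V$} selects one allocation for each profile in which all $c_i(g)$ belong to $V$.
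A rule has one of the properties above if all allocations that it selects do.
Given an allocation $A$ and a nonempty set $S\subseteq N$, the \emph{reduced profile} has the agents in $S$, the chores in $\bigcup_{i\in S}A_i$, and the same costs as before.
A rule is \emph{consistent} if, whenever it selects $A$, it selects $(A_i)_{i\in S}$ in the reduced profile for every such $S$.

Our rules break ties \emph{lexicographically}: they list the owners of the chores in increasing order of the chores' names, and choose the allocation whose list is lexicographically smallest.
Let $d_i(g)=\sqrt{c_i(g)}$, and call $D_i=\sum_{g\in A_i}d_i(g)$ the \emph{load} of agent $i$.
The \emph{square-root rule} minimizes the largest load, then the second largest, and so on, and breaks the remaining ties lexicographically.
If a reduced profile had a better allocation according to these criteria, substituting it would give a better allocation of the original profile.
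Hence, the rule is consistent.

\section{The Results} \label{sec:result}

We begin with two lemmas.
The first is the source of all our impossibility results.

\begin{lemma}
\label{lem:lower}
Fix integers $n\ge2$ and $k\ge1$, and real numbers $\alpha\ge1$ and $H>R>1$.
Suppose that there are positive integers $\xi,\eta$ such that
\[
\Theta^-:=\min\{\alpha(\xi+H\eta),\ \alpha^2(\xi+\eta)\}
\quad\text{is less than}\quad
\Theta^+:=\frac{R\xi+\eta}{\alpha}.
\]
Then, no consistent rule on $\{1,R,H\}$ is WPO$k$ on all profiles with two agents and $\beta_n(\alpha)$-PROP$k$ on all profiles with $n$ agents.
\end{lemma}

\begin{proof}
Assume that $F$ is such a rule, and let $\kappa=(\alpha+1)kH$.
We claim that every allocation $A$ selected by $F$, for any number of agents, has the following properties.
\begin{enumerate}
\item[(E)] For each agent $i$, at most $n-2$ other agents $j$ satisfy $c_i(A_i)>\alpha\, c_i(A_j)+\kappa$.
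\item[(T)] No two agents can exchange chores so that each lowers her cost by more than $\kappa$.
\end{enumerate}
Property (T) follows from WPO$k$ in the reduced profile of the two agents, since $c_i^{-k}(A_i)\ge c_i(A_i)-kH$.
If (E) fails, consider the reduced profile of $i$ and $n-1$ such agents $j$.
There, $\beta_n(\alpha)$-PROP$k$ yields
\[
c_i(A_i)-kH
<\frac{\alpha}{\alpha+n-1}\left(c_i(A_i)+(n-1)\,\frac{c_i(A_i)-\kappa}{\alpha}\right)
=c_i(A_i)-\frac{(n-1)\kappa}{\alpha+n-1}
\le c_i(A_i)-kH,
\]
which is impossible.

We construct two profiles $P$ and $P'$ with the same agents and with two kinds of chores, $X$ and $Y$.
They depend on positive integers $\ell$, $t\ge n-1$, and $s$, which will be chosen large in this order.
The cost of each chore is as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Agents & Number & Cost of $X$ & Cost of $Y$\\
\midrule
$X$-specialists & $t$ & $1$ & $H$\\
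$Y$-specialists & $t$ & $H$ & $1$\\
Neutral agents & $t$ & $1$ & $1$\\
\midrule
Crowd agents, in $P$ & $s$ & $R$ & $1$\\
Crowd agents, in $P'$ & $s$ & $1$ & $R$\\
\bottomrule
\end{tabular}
\end{center}
We refer to the $3t$ agents outside the crowd as \emph{test agents}.
Profile $P$ has $s\xi\ell$ chores of kind $X$ and $s\eta\ell$ chores of kind $Y$, and these two numbers are exchanged in $P'$.
The chores will be named at the end of the proof, and the estimates below hold for every naming.
Constants, including those in the notation $O(1)$, depend only on $n,k,\alpha,R,H,\xi,\eta$.

Let $A=F(P)$, and suppose that agent $i$ receives $x_i$ chores of kind $X$ and $y_i$ chores of kind $Y$.
Fix a test agent $i$.
By (E), at least $s-n+2$ crowd agents $j$ satisfy $c_i(A_i)\le\alpha\, c_i(A_j)+\kappa$, and one of them has $c_i(A_j)\le c_i(M)/(s-n+2)$.
Since $c_i(M)/s$ does not depend on $s$, the last quantity is at most $c_i(M)/s+1$ when $s$ is large in terms of $\ell$.
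Writing $c_i(X)$ and $c_i(Y)$ for the entries of the table, we obtain
\begin{equation}
\label{eq:upper}
c_i(A_i)\le\alpha\bigl(\xi\, c_i(X)+\eta\, c_i(Y)\bigr)\ell+O(1).
\end{equation}
Thus, each test agent receives at most $U=C\ell$ chores, where $C$ is a positive integer constant.
Take $s>3tU$.
The crowd then holds more than $s(\xi\ell-1)$ chores of kind $X$ and more than $s(\eta\ell-1)$ chores of kind $Y$.
By averaging, some crowd agent holds at least $\ell$ chores of kind $X$, some crowd agent holds at least $\ell$ chores of kind $Y$, and some crowd agent $j^*$ has
\begin{equation}
\label{eq:crowd}
c_{j^*}(A_{j^*})\ge(R\xi+\eta)\ell-R-1.
\end{equation}

Next, we show that each test agent receives almost exclusively one kind of chore.
As $1<R<H$, there are positive integer constants $p,q,p',q'$ with
\[
p+\kappa<q<Rp-\kappa
\qquad\text{and}\qquad
Rp'+\kappa<q'<Hp'-\kappa.
\]
Let $K$ be the largest of them, and take $\ell\ge K$.
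If an $X$-specialist or a neutral agent held $q$ chores of kind $Y$, she could exchange them for $p$ chores of kind $X$ held by a crowd agent.
If a $Y$-specialist held $p'$ chores of kind $X$, she could exchange them for $q'$ chores of kind $Y$ held by a crowd agent.
Either exchange would violate (T).
Hence, $y_i<K$ for all $X$-specialists and neutral agents, and $x_i<K$ for all $Y$-specialists.

Consider an $X$-specialist $i$.
By \eqref{eq:upper}, we have $x_i\le\alpha(\xi+H\eta)\ell+O(1)$.
Moreover, as $t\ge n-1$, property (E) provides a neutral agent $j$ with $x_i\le c_i(A_i)\le\alpha(x_j+HK)+\kappa$.
Applying \eqref{eq:upper} to $j$ gives $x_i\le\alpha^2(\xi+\eta)\ell+O(1)$.
In the other direction, \eqref{eq:crowd} and property (E) for $j^*$ imply that $Rx_i+y_i\ge\Theta^+\ell-O(1)$ for all but at most $n-2$ test agents $i$.
Apart from these exceptions, we therefore have
\begin{equation}
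\label{eq:summary}
\begin{aligned}
&x_i\le\Theta^-\ell+O(1), &&y_i<K &&\text{for $X$-specialists;}\\
&x_i<K, &&y_i\ge\Theta^+\ell-O(1) &&\text{for $Y$-specialists;}\\
&x_i\ge\Theta^+\ell/R-O(1),\quad &&y_i<K &&\text{for neutral agents.}
\end{aligned}
\end{equation}

The same reasoning applies to $A'=F(P')$, with the two kinds of chores and the two kinds of specialists exchanged.
Let $x'_i,y'_i$ be the numbers of chores in $A'_i$, and let $\Delta_i=(x_i-x'_i,\,y_i-y'_i)$.
Discard the at most $2(n-2)$ test agents who are exceptions in $A$ or in $A'$.
Since $\Theta^-<\Theta^+$, it follows from \eqref{eq:summary} and its counterpart for $A'$ that there is a constant $\varepsilon>0$ with the following property.
For large $\ell$, the vector $\Delta_i$ of a remaining $X$-specialist, $Y$-specialist, or neutral agent has the respective form
\[
(-a,\delta),\qquad(\delta',b),\qquad(z,-z'),
\]
where $a,b,z,z'\in[\varepsilon\ell,U]$ and $|\delta|,|\delta'|\le K$ are integers.
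Fix such an $\ell$ that also satisfies $\varepsilon^2\ell^2>KC\ell=KU$, and let $t=2U^2(2U+1)^2+2n$.
Fix $s$ as large as required above.

Each $\Delta_i$ takes one of at most $(2U+1)^2$ values.
Hence, in each of the three classes of test agents, some $2U^2$ remaining agents have the same vector.
Denote these three vectors as in the previous display, and set
\[
\lambda_1=bz+\delta'z',\qquad\lambda_2=az'-\delta z,\qquad\lambda_3=ab+\delta\delta'.
\]
These integers are at least $\varepsilon^2\ell^2-KU>0$ and at most $2U^2$, and expanding shows that
\[
\lambda_1(-a,\delta)+\lambda_2(\delta',b)+\lambda_3(z,-z')=(0,0).
\]
Taking $\lambda_1$, $\lambda_2$, and $\lambda_3$ of the respective agents, we obtain a nonempty set $S$ of test agents such that
\begin{equation}
\label{eq:cancel}
\sum_{i\in S}\Delta_i=(0,0),\qquad\text{while }\Delta_i\ne(0,0)\text{ for every }i\in S.
\end{equation}

It remains to name the chores so that $F$ cannot use their names to distinguish the two reduced profiles of $S$.
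Fix the names of the agents.
For a nonempty set $S'$ of test agents, a finite set $T$ of chore names, and $u\in\{0,\dots,|T|\}$, let $Z(S',T,u)$ be the profile with agents $S'$ in which the $u$ smallest names in $T$ are chores of kind $X$ and the others are of kind $Y$.
Color $T$ by recording, for all $S'$ and $u$, how many chores of each kind $F$ gives to each agent in $Z(S',T,u)$.
Sets of a given size receive finitely many colors.
The infinite version of Ramsey's theorem \citep{Ramsey30} states that, for any finite coloring of the subsets of a given finite size of an infinite set, some infinite subset has all its subsets of that size in one color.
Applying it successively to the sizes $1,\dots,s(\xi+\eta)\ell$, we obtain an infinite set $\Omega$ of names within which the color of any set of one of these sizes depends only on its size.

In both $P$ and $P'$, take the names from $\Omega$, giving chores of kind $X$ smaller names than chores of kind $Y$.
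By \eqref{eq:cancel}, the two reduced profiles of $S$ are $Z(S,T,u)$ and $Z(S,T',u)$ for the same $u$ and for sets $T,T'\subseteq\Omega$ of equal size.
Since $T$ and $T'$ have the same color, consistency implies that $\Delta_i=(0,0)$ for all $i\in S$.
This contradicts \eqref{eq:cancel}.
\end{proof}

The second lemma provides weights under which the square-root rule assigns chores almost at minimum weighted load.

\begin{lemma}
\label{lem:weights}
Consider a profile with $M\ne\emptyset$ and costs in $[1,r^2]$, where $r\ge1$, and let $A$ minimize the largest load.
There are positive weights $(w_i)_{i\in N}$ with sum $1$ and $w_{\max}\le r\,w_{\min}$ such that the numbers
\[
\pi(g)=\min_{j\in N}w_jd_j(g)
\qquad\text{and}\qquad
\sigma(g)=w_id_i(g)-\pi(g)\ge0\quad(g\in A_i)
\]
satisfy $\sum_{g\in M}\sigma(g)\le r$.
\end{lemma}

\begin{proof}
Let $D^*>0$ be the least possible largest load when chores may be split fractionally.
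By linear programming duality, $D^*$ is the maximum of $\sum_{g\in M}\min_{j\in N}w_jd_j(g)$ over nonnegative weights with sum $1$.
Take a maximizer $w$, which is positive because $D^*>0$.
If $w_i>r\,w_{\min}$, then lowering $w_i$ to $r\,w_{\min}$ changes none of the minima, as every $d_j(g)$ lies in $[1,r]$.
Rescaling the weights to sum to $1$ would then give a value above $D^*$.
Hence, $w_{\max}\le r\,w_{\min}$.

By the rounding theorem of \citet{LenstraShTa90}, if every job takes time at most $r$ on every machine and some fractional schedule has makespan $D^*$, then some integral schedule has makespan at most $D^*+r$.
Thus, every load in $A$ is at most $D^*+r$, and $\sum_{g\in M}\sigma(g)=\sum_{i\in N}w_iD_i-D^*\le r$.
\end{proof}

We can now determine the threshold.

\begin{theorem}
\label{thm:main}
Fix an integer $n\ge2$ and real numbers $L\ge1$ and $\alpha\ge1$.
The following are equivalent:
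\begin{enumerate}[label=(\alph*)]
\item For some $k\ge1$, there is a consistent rule on $[1,L]$ that is WPO$k$ and $\alpha$-EF$k$.
\item For some $k\ge1$, there is a consistent rule on $[1,L]$ that is WPO$k$ on all profiles with two agents and $\beta_n(\alpha)$-PROP$k$ on all profiles with $n$ agents.
\item $\alpha\ge\sqrt L$.
\end{enumerate}
When (c) holds, the square-root rule satisfies (a) with $k=\lceil3L^{3/2}\rceil$.
\end{theorem}

\begin{proof}
The implication (a) $\Rightarrow$ (b) follows from \Cref{sec:prelim}.
For (b) $\Rightarrow$ (c), suppose that $\alpha<\sqrt L$.
Let $H=L$ and $\eta=1$, and choose $R\in(\alpha^2,L)$.
Since $\alpha<R/\alpha$, we have $\alpha(\xi+H)<(R\xi+1)/\alpha$ for all large $\xi$.
Hence, \Cref{lem:lower} rules out (b) for every $k$.

For (c) $\Rightarrow$ (a), let $r=\sqrt L$ and $k=\lceil3r^3\rceil$, and let $A$ be selected by the square-root rule.
We may assume that $M\ne\emptyset$.
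Since all costs are at least $1$, for every agent $i$,
\begin{equation}
\label{eq:remove}
c_i^{-k}(A_i)\le\max\{0,\ c_i(A_i)-k\}.
\end{equation}

We first prove WPO$k$.
Take $w,\pi,\sigma$ from \Cref{lem:weights}.
Every allocation $B$ satisfies $\sum_{i\in N}w_i^2c_i(B_i)\ge\sum_{g\in M}\pi(g)^2$.
On the other hand, for $g\in A_i$,
\[
w_i^2c_i(g)-\pi(g)^2=\sigma(g)\bigl(w_id_i(g)+\pi(g)\bigr)\le2r\,w_{\max}\,\sigma(g).
\]
Summing over all chores, and using $w_{\min}=w_{\min}\sum_iw_i\le\sum_iw_i^2$, we get
\[
\sum_{i\in N}w_i^2\bigl(c_i(A_i)-c_i(B_i)\bigr)\le2r^2w_{\max}\le2r^3w_{\min}\le k\sum_{i\in N}w_i^2.
\]
Therefore, some agent $i$ has $c_i(B_i)\ge c_i(A_i)-k$, and so $c_i(B_i)\ge c_i^{-k}(A_i)$ by \eqref{eq:remove}.

We now prove $r$-EF$k$.
Consider distinct agents $i,j$ with $A_i\ne\emptyset$.
By consistency, we may pass to their reduced profile, and we apply \Cref{lem:weights} to that profile, so that $w_i+w_j=1$.
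We have $D_i\le D_j+r$, since otherwise moving a chore from $i$ to $j$ would lower the largest load.
Furthermore,
\begin{align*}
w_ic_i(g)&=d_i(g)\bigl(\pi(g)+\sigma(g)\bigr)\le r\,w_jd_i(g)+r\,\sigma(g)&&\text{for }g\in A_i,\\
w_ic_i(g)&\ge w_id_i(g)\ge\pi(g)=w_jd_j(g)-\sigma(g)&&\text{for }g\in A_j.
\end{align*}
It follows that
\[
w_i\bigl(c_i(A_i)-r\,c_i(A_j)\bigr)
\le r\,w_j(D_i-D_j)+r\sum_{g\in A_i\cup A_j}\sigma(g)
\le r^2(w_j+1)
=r^2(w_i+2w_j)
\le3r^3w_i.
\]
Thus, $c_i(A_i)-k\le r\,c_i(A_j)$, and \eqref{eq:remove} gives $c_i^{-k}(A_i)\le r\,c_i(A_j)\le\alpha\, c_i(A_j)$.
\end{proof}

Note that the square-root rule does not depend on $L$, so a single rule attains the threshold for every $L$.
Letting $L$ grow, we also obtain the impossibility announced in \Cref{sec:intro}: for any $n\ge2$, $k\ge1$, and $\beta\in[1,n)$, no consistent PO rule on $(0,\infty)$ is $\beta$-PROP$k$ on all profiles with $n$ agents.
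A fortiori, no such rule is $\alpha$-EF$k$ on these profiles for any fixed $\alpha$.

Our second theorem identifies the cost sets for which no approximation is needed.\footnote{For two cost values, EF1 and PO allocations were first obtained by \citet{EbadianPeSh22} and \citet{GargMuQi22}, and \citet{GargMuQi23} showed that the bundle sizes can also be balanced. Our contribution in this direction is consistency. The swap argument below resembles one that \citet{KawaseMa26} used for balanced allocations of goods.}

\begin{theorem}
\label{thm:values}
Fix integers $n\ge2$ and $k\ge1$ and a nonempty set $V\subseteq[0,\infty)$.
The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item There is a consistent rule on $V$ that is PO and EF1.
\item There is a consistent rule on $V$ that is WPO$k$ on all profiles with two agents and PROP$k$ on all profiles with $n$ agents.
\item The set $V$ has at most two positive elements.
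\end{enumerate}
\end{theorem}

\begin{proof}
Again, (a) $\Rightarrow$ (b) is immediate.
For (b) $\Rightarrow$ (c), suppose that $V$ has three positive elements.
Dividing all costs by the smallest of the three affects none of the properties, so we may take them to be $1<R<H$.
With $\alpha=\xi=\eta=1$, we have $\Theta^-=2<R+1=\Theta^+$, and \Cref{lem:lower} rules out (b).

For (c) $\Rightarrow$ (a), let $V\subseteq\{0,v,v'\}$, where $0<v<v'$.
Call a chore \emph{free} if it costs $0$ to some agent, and give each free chore to the smallest-named such agent.
From now on, $A_i$ denotes the set of non-free chores given to agent $i$.
A non-free chore is \emph{light} for an agent if it costs her $v$, and \emph{heavy} for her otherwise.
Let $h_i$ be the number of chores in $A_i$ that are heavy for $i$.
Our rule successively minimizes
\begin{equation}
\label{eq:criteria}
\sum_{i\in N}|A_i|^2,\qquad\sum_{i\in N}\sum_{g\in A_i}\ln c_i(g),\qquad\sum_{i\in N}h_i^2,
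\end{equation}
and then breaks ties lexicographically.
The first criterion says that the sizes $|A_i|$ differ by at most one, and the second amounts to minimizing $\sum_ih_i$.
In a reduced profile, free chores stay free and keep their owners, while non-free chores stay non-free.
As each criterion is a sum over the agents, the rule is consistent.

With the sizes $|A_i|$ held fixed, $A$ solves a transportation problem with costs $\ln c_i(g)$.
The linear program of this problem has integral vertices, so duality provides real numbers $a_i$ and $b_g$ such that $\ln c_i(g)\ge a_i+b_g$ for all agents $i$ and non-free chores $g$, with equality when $g\in A_i$.
Thus, every chore, free or not, goes to an agent $i$ minimizing $e^{-a_i}c_i(g)$.
The allocation therefore minimizes a positively weighted sum of the agents' costs, and is PO.

For EF1, we may ignore free chores, since they cost nothing to their owners.
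Suppose that $c_i^{-1}(A_i)>c_i(A_j)$, and let $h$ be the number of chores in $A_j$ that are heavy for $i$.
After a costliest chore is removed, $A_i$ has at most $|A_j|$ chores, of which $\max\{h_i-1,0\}$ are heavy for $i$.
Hence, $h\le h_i-2$.
Since $|A_j|\ge h_i-1>h$, some chore in $A_j$ is light for $i$.
Swapping any such chore $g$ with a chore in $A_i$ that is heavy for $i$ preserves the sizes, lowers $h_i$ by one, and raises $h_j$ by at most one.
By the second criterion, $h_j$ must rise by exactly one, so $g$ is light for $j$.
As this holds for every such $g$, we have $h_j\le h\le h_i-2$.
The swap then preserves the first two criteria and improves the third, a contradiction.
\end{proof}

Our matching upper bound in \Cref{thm:main} uses WPO$k$, and we do not know the threshold when exact PO is required.
It lies between $\sqrt L$ and $L$.
Indeed, the rule that uses only the first two criteria in \eqref{eq:criteria} is consistent and PO for arbitrary costs by the proof above, and it is $L$-EF1 on $[1,L]$ because its bundle sizes differ by at most one.
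This rule is also EF1 whenever each agent regards all chores as identical.
Thus, although profiles with identical items suffice for the characterization of \citet{CelineSuTe26}, they cannot suffice for our impossibility results.

Finally, relaxing consistency by a constant factor does not restore fairness for unrestricted costs.
Suppose that a rule on $[1,L]$ is PO and $\alpha$-EF$k$, and that passing to a reduced profile changes each remaining agent's cost by a factor of at most $\gamma\ge1$ in either direction.
We claim that $\alpha\gamma\ge\sqrt L$.
Otherwise, take $H=L$, $R\in(\alpha^2\gamma^2,L)$, $\eta=1$, and $\xi$ so large that $\Theta^+>\gamma^2\Theta^-$.
Properties (E) and (T) now follow directly from $\alpha$-EF$k$ and PO, so the construction in \Cref{lem:lower} still applies.
An $X$-specialist in $S$ has the same cost in the two reduced profiles.
This cost must be at most $\gamma(\Theta^-\ell+O(1))$ and at least $(\Theta^+\ell-O(1))/\gamma$, which is impossible for large $\ell$.

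\begin{thebibliography}{99}

\bibitem[Balinski and Young(1982)]{BalinskiYo82}
Michel L. Balinski and H. Peyton Young.
\emph{Fair Representation: Meeting the Ideal of One Man, One Vote}.
Yale University Press, 1982.

\bibitem[Bogomolnaia et~al.(2019)]{BogomolnaiaMoSa19}
Anna Bogomolnaia, Herv\'e Moulin, Fedor Sandomirskiy, and Elena Yanovskaia.
Dividing bads under additive utilities.
\emph{Social Choice and Welfare}, 52(3):395--417, 2019. See also arXiv:1608.01540.

\bibitem[Caragiannis et~al.(2019)]{CaragiannisKuMo19}
Ioannis Caragiannis, David Kurokawa, Herv\'e Moulin, Ariel D. Procaccia, Nisarg Shah, and Junxing Wang.
The unreasonable fairness of maximum Nash welfare.
\emph{ACM Transactions on Economics and Computation}, 7(3):12:1--12:32, 2019.

\bibitem[Celine et~al.(2026)]{CelineSuTe26}
Karen Frilya Celine, Warut Suksompong, and Nicholas Teh.
Characterizing maximum Nash welfare: Envy-freeness and proportionality.
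arXiv:2610.36712, 2026.

\bibitem[Ebadian et~al.(2022)]{EbadianPeSh22}
Soroush Ebadian, Dominik Peters, and Nisarg Shah.
How to fairly allocate easy and difficult chores.
In \emph{Proceedings of AAMAS}, 2022.

\bibitem[Eckart et~al.(2024)]{EckartPsVe24}
Owen Eckart, Alexandros Psomas, and Paritosh Verma.
On the fairness of normalized $p$-means for allocating goods and chores.
arXiv:2402.14996, 2024.

\bibitem[Garg et~al.(2022)]{GargMuQi22}
Jugal Garg, Aniket Murhekar, and John Qin.
Fair and efficient allocations of chores under bivalued preferences.
In \emph{Proceedings of AAAI}, 2022.

\bibitem[Garg et~al.(2023)]{GargMuQi23}
Jugal Garg, Aniket Murhekar, and John Qin.
New algorithms for the fair and efficient allocation of indivisible chores.
In \emph{Proceedings of IJCAI}, 2023.

\bibitem[Kawase and Mahara(2026)]{KawaseMa26}
Yasushi Kawase and Ryoga Mahara.
Fair and efficient balanced allocation for indivisible goods.
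arXiv:2603.05956, 2026.

\bibitem[Lensberg(1987)]{Lensberg87}
Terje Lensberg.
Stability and collective rationality.
\emph{Econometrica}, 55(4):935--961, 1987.

\bibitem[Lenstra et~al.(1990)]{LenstraShTa90}
Jan Karel Lenstra, David B. Shmoys, and \'Eva Tardos.
Approximation algorithms for scheduling unrelated parallel machines.
\emph{Mathematical Programming}, 46:259--271, 1990.

\bibitem[Mahara(2026)]{Mahara26}
Ryoga Mahara.
Existence of fair and efficient allocation of indivisible chores.
In \emph{Proceedings of SODA}, 2026.

\bibitem[Ramsey(1930)]{Ramsey30}
Frank P. Ramsey.
On a problem of formal logic.
\emph{Proceedings of the London Mathematical Society}, s2-30(1):264--286, 1930.

\bibitem[Thomson(2012)]{Thomson12}
William Thomson.
On the axiomatics of resource allocation: Interpreting the consistency principle.
\emph{Economics and Philosophy}, 28(3):385--421, 2012.

\bibitem[Young(1975)]{Young75}
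H. Peyton Young.
Social choice scoring functions.
\emph{SIAM Journal on Applied Mathematics}, 28(4):824--838, 1975.

\bibitem[Yuen and Suksompong(2023)]{YuenSu23}
Sheung Man Yuen and Warut Suksompong.
Extending the characterization of maximum Nash welfare.
\emph{Economics Letters}, 224:111030, 2023.

\end{thebibliography}

\end{document}
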